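# Clustering directed graphs on arbitrary hosts: exact recovery from connectivity alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directions of the edges of a network can reveal clusters that are invisible in its edge densities. Cucuringu, Li, Sun and Zanetti proved that a Hermitian spectral algorithm finds such clusters approximately when the underlying undirected graph is an Erdős–Rényi graph. We show that the underlying graph need not be random, regular or expanding. For every unknown meta-graph with distinct rows, a polynomial-time algorithm recovers randomly placed clusters *exactly* on every graph that stays connected and non-bipartite after the deletion of any $(k\log N)^{O(1)}/\Delta^2$ vertices. Here $N$ is the number of vertices, $k$ the number of clusters, and $\Delta$ the separation between the rows of the meta-graph. This bound is optimal up to a factor polynomial in $k\log N$. For graphs containing a spanning expander we prove a sharper bound. In the original model it reduces the required edge density by a factor of about $k$ and the number of misclassified vertices to zero.

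## 1 Introduction

In many networks the existence of a link and its direction have different causes. Geography largely decides whether two counties exchange migrants, while the direction of the net flow reflects what kind of counties they are. To capture this second kind of information, Cucuringu, Li, Sun and Zanetti [9] introduced the directed stochastic block model (DSBM). It has $k$ clusters of size $n$, and a $k\times k$ matrix $F$ governs the directions of the edges. Their main theorem [9, Theorem 2] concerns the case in which every pair of vertices is joined independently with the same probability $p$. It states that if

$$\widetilde\rho\ \ge\ C\,(k/\theta)\sqrt{\log n/(pn)},\tag{1}$$

then spectral clustering misclassifies $O\big(k^2\log n/(\widetilde\rho^{\,2}\theta^2p)\big)$ vertices with high probability. The parameters $\widetilde\rho$ and $\theta$ of $F$ are recalled in Section 4.

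However, independence of the edges is a strong assumption, and it excludes the local structure of the migration example. Consider $N$ points on a circle, each joined to its $\mathrm{polylog}\,N$ nearest neighbours. The adjacency matrix is then far from any matrix of rank $k$, and its leading eigenvectors mix the clusters with the position on the circle.

We prove that high connectivity and robust non-bipartiteness of the underlying graph are all that is needed. To our knowledge, this is the first polynomial-time recovery guarantee for a general unknown block matrix on graphs with no randomness, expansion or geometric structure.

The paper is organised as follows. Section 2 defines the model on an arbitrary host graph. Section 3 describes two algorithms, both different from that of [9], and compares them with earlier work. Section 4 states the main theorem, shows that it strengthens the guarantee of [9] whenever (1) holds, and gives a lower bound. All proofs are in the appendix.

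**Notation.** For a digraph, let $K_{uv}=1=-K_{vu}$ if $u\leadsto v$, and $K_{uv}=0$ if $u,v$ are not adjacent. The Hermitian adjacency matrix is $\mathrm iK$. We write $M_u$ for row $u$ of a matrix $M$, $\circ$ for the entrywise product, $\mathbf 1_{k\times k}$ for the all-ones matrix, and $\mathbf e_a$ for a coordinate vector. The norm $\|\cdot\|$ is the Euclidean or spectral norm. The spectral gap of a multigraph is one minus the second largest eigenvalue of its simple random walk. Logarithms are natural, and $N$ always exceeds a sufficiently large absolute constant.

## 2 Directed stochastic block model on a host graph

Let $k,n\ge2$, and let $H$ be any simple graph on a set $V$ of $N=kn$ vertices. Let $F\in[0,1]^{k\times k}$ satisfy $F_{ab}+F_{ba}=1$. A digraph $G\sim\mathcal G(H,F)$ is generated in two steps.

1. A labelling $\sigma:V\to\{0,\dots,k-1\}$ is drawn uniformly among those whose clusters $C_a=\sigma^{-1}(a)$ all have size $n$.
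2. Independently, each edge $\{u,v\}$ of $H$ is directed $u\leadsto v$ with probability $F_{\sigma_u\sigma_v}$, and $v\leadsto u$ otherwise.

When $H$ is the Erdős–Rényi graph $G(N,p)$, this is the model $\mathcal G(k,n,p,p,F)$ of [9] with its vertices listed in random order. We put

$$S=2F-\mathbf 1_{k\times k},\qquad \Delta=\min_{a\ne b}\|S_a-S_b\|.$$

Thus $S$ is skew-symmetric, $\Delta^2\le4k$, and $\mathbb E[K_{uv}\mid\sigma]=S_{\sigma_u\sigma_v}$ on every edge. We assume $\Delta>0$, since otherwise two clusters cannot be told apart.

We measure the host in two ways. Neither quantity decreases when edges are added.

- $\kappa(H)$ is the least number of vertices whose deletion leaves a disconnected or a bipartite graph.
- $d(H)$ is the largest integer $d$ for which there is a symmetric matrix $W$ with entries in $[0,1]$, supported on the edges of $H$, such that
$$W\mathbf 1=d\mathbf 1,\qquad \big\|W-(d/N)\mathbf 1_{N\times N}\big\|\le50\sqrt{d\log N}.\tag{2}$$

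*Example.* Join each of $N$ points on a circle to its $r$ nearest points on either side, where $2\le r\le N/6$. Then $\kappa(H)=2r$, although the spectral gap is $O(r^2/N^2)$.

Both obstructions in the definition of $\kappa$ matter. First, let $H$ consist of two large cliques sharing one vertex, and let the meta-graph be two disjoint directed triangles. One triangle avoids the label of the shared vertex. Rotating the labels of that triangle inside one clique does not change the law of the directions, although $H$ has large *edge* connectivity. Secondly, let $H$ be bipartite and the meta-graph a directed 4-cycle. Relabelling by $a\mapsto-a$ on one side and $a\mapsto2-a$ on the other, modulo 4, changes the clusters but not the law of the directions.

## 3 Algorithms

Both algorithms receive only $G$ and $k$. The first reweights the host so that it resembles a complete graph, and then solves a relaxation of $k$-means.

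> **Algorithm 1 (hosts containing an expander).**
> 1. Compute $d=d(H)$ and a matrix $W$ satisfying (2) by semidefinite programming. Put $B=W\circ K$.
> 2. Maximise $\langle BB^\top,X\rangle$ over positive semidefinite $X$ with nonnegative entries, unit diagonal and row sums $n$.
> 3. Return the connected components of the graph $\{uv:X_{uv}>1/2\}$.

The second algorithm maintains a partition of $V$ into parts. Each part is a single vertex, or has two sides on each of which the clusters are already known. Section A.4 specifies every step.

> **Algorithm 2 (arbitrary hosts).**
> 1. Start from the partition into single vertices.
> 2. While there are at least two parts, select edges leaving the parts. If many of them join the same two parts, merge these parts. Otherwise contract the parts, extract a rapidly mixing subgraph, cluster it, and use the result to merge parts.
> 3. Use edges within one side of the final part to match the clusters of its two sides.

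The main difficulty is to cluster a subgraph whose mixing time is polylogarithmic. Multiplying directions along walks of length $\ell$ estimates $S^\ell$. For large $\ell$ this retains only the top of the spectrum of $S$, which need not distinguish all the clusters. We therefore use the estimate to make just *one exact split*, subtract the part of $S$ explained by the splits made so far, and repeat. The residual matrix has norm at least $\Delta/\sqrt2$ until all clusters are separated, so no eigenvalue assumption on $F$ is needed.

**Comparison with other methods.** Most guarantees for block models assume independent edges. For digraphs, Zhang, Dong and Cucuringu [20] bound the error of a Hermitian method with two clusters. Aalipur and Qin [1] prove exact recovery for general block matrices at degrees of order at least $N^{3/4}$. For undirected graphs, Yun and Proutière [19] obtain optimal error rates with labelled edges and fixed $k$. Giraud and Verzelen [11] prove exact recovery under the analogue of $pn\Delta^2\gtrsim k+\log N$. For growing $k$, this is smaller than the bound $k\log N$ in our Corollary 3 by a factor of order $\min\{k,\log N\}$. Our advance over these results is that the host may be chosen by an adversary.

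On fixed graphs, Abbe, Bandeira, Bracher and Singer [2] and Chen, Suh and Goldsmith [6] recover labels from noisy group differences, in the latter case under a condition on the minimum edge cut. In those models, a noiseless observation and the label at one end of an edge determine the label at the other end. This fails here, and the example above shows that edge cuts are the wrong parameter. Randomly planted colourings are treated in [5, 10], with algorithms that assume expansion.

Several of our ingredients have appeared before. Algorithm 1 combines the reweighting idea of Cheng and Ge [7] with the equal-size form of the Peng–Wei relaxation [16], and we decompose its objective in the manner of [11]. Self-avoiding walk statistics are used in [13, 15], and averaging over paths of a fixed graph in [3]. Our random layers are a form of colour-coding [4]. We extract expanders as in [14], a step applied to semirandom planted problems in [12]. The new steps are the exact splitting procedure and the merging scheme under vertex connectivity.

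## 4 Analysis

We first relate our parameters to those of [9]. There, $\widetilde\rho$ is the smallest nonzero singular value of $S$. The parameter $\theta$ is a lower bound on the distance between distinct rows of the orthogonal projection onto the image of $S$.

**Proposition 1.** *We have $\Delta\ge\widetilde\rho\,\theta$. Moreover, if $H\sim G(N,p)$ and $pN\ge C\log N$ for a large absolute constant $C$, then $d(H)\ge pN/2$ with probability at least $1-1/N$.*

**Theorem 2 (Main Theorem).** *There is an absolute constant $C$ such that the following holds for every $H$ and $F$, and $G\sim\mathcal G(H,F)$.*

*(i) If $d(H)\ge Ck^2\log N/\Delta^2$, then Algorithm 1 misclassifies no vertex with probability at least $1-1/N$.*

*(ii) If $\kappa(H)\ge(k\log N)^C/\Delta^2$, then Algorithm 2 misclassifies no vertex with probability at least $1-1/N$.*

*Both algorithms run in time $N^{O(1)}$, uniformly in $k$ and $F$.*

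In the original model, part (i) gives the following.

**Corollary 3.** *Let $G\sim\mathcal G(k,n,p,p,F)$. If $pn\Delta^2\ge Ck\log N$ for a large absolute constant $C$, and in particular if (1) holds, then Algorithm 1 recovers the clusters exactly with probability at least $1-2/N$. For the cyclic block model of [9], with $k\geq 3$ and noise $\eta<1/2$, it suffices that*

$$p\ \ge\ \frac{Ck\log N}{(1-2\eta)^2\,n}.$$

For comparison, [9, Corollary 3] assumes $p=\omega\big(k^3\log n/((1-2\eta)^2n)\big)$ and allows $O\big(k^4\log n/((1-2\eta)^2p)\big)$ errors.

Finally, part (ii) is optimal up to a factor polynomial in $k\log N$, even for algorithms that know $F$ and have unlimited time.

**Proposition 4.** *Let $3\mid k$, $0<\alpha\le1/2$ and $k^2\alpha^{-2}\log N\le N^{1/100}$. There are a matrix $F$ with $2\alpha\le\Delta\le3\alpha$ and a host with $\kappa(H)\ge k^2\log N/(8\Delta^2)$ on which every algorithm recovers the clusters exactly with probability $o(1)$.*

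Our proof of part (ii) gives an exponent of about 500, which we have not optimised. We do not know whether a single factor $\log N$ suffices.

## A Appendix: omitted proof details

### A.1 Tools

Besides the inequalities of Hoeffding, Bernstein, McDiarmid and Cheeger, we use the following results.

**Theorem 5** ([18]). *Let $X_1,X_2,\dots$ be a finite martingale difference sequence of $N\times N$ Hermitian matrices. Suppose that $\|X_j\|\le R$ and $\|\sum_j\mathbb E[X_j^2\mid\text{past}]\|\le v$ almost surely. Then*
$$\mathbb P\Big[\big\|\textstyle\sum_jX_j\big\|\ge t\Big]\le2N\exp\big(-t^2/(2v+2Rt/3)\big).$$

**Theorem 6** ([17]). *If $q\ge2$ and $X,X'$ are bounded random variables with $\mathbb E[X'\mid X]=0$, then $\|X+X'\|_q^2\le\|X\|_q^2+(q-1)\|X'\|_q^2$.*

Let $Y$ be a bounded function of finitely many independent variables, and let $\mathbb E_j$ average over the $j$th of them. Put $Y_J=\prod_{j\in J}(1-\mathbb E_j)\prod_{j\notin J}\mathbb E_j\,Y$. Applying Theorem 6 to one variable after another gives

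$$\|Y-\mathbb EY\|_q^2\le\sum_{J\ne\emptyset}q^{|J|}\|Y_J\|_\infty^2.\tag{3}$$

We also use the method of types [8, Theorem 11.1.4]. If $s$ independent samples are drawn from a law $P$ on $j$ symbols, then any possible empirical law $Q$ occurs with probability at least

$$(s+1)^{-j}e^{-s\,\mathrm{KL}(Q\|P)}.\tag{4}$$

Taking $Q=P$ gives a *transfer principle*. Suppose the labels are divided into $j$ groups, and an event depends on $\sigma$ only through the group of each $\sigma_v$. Then its probability is at most $(N+1)^j$ times its probability under independent uniform labels. With $j=k$ this applies to every event.

### A.2 Proof of Proposition 1

Let $\Pi$ be the projection onto the image of $S$. Since $S$ is skew-symmetric,
$$\|S_a-S_b\|=\|S(\mathbf e_a-\mathbf e_b)\|\ge\widetilde\rho\,\|\Pi(\mathbf e_a-\mathbf e_b)\|\ge\widetilde\rho\,\theta.$$

For the second claim, identify $H$ with its adjacency matrix. Put $\lambda=5\sqrt{pN\log N}$ and $d=\lfloor pN-2\lambda\rfloor\ge3pN/4$. By Bernstein's inequality and Theorem 5, with probability at least $1-1/N$ all degrees are within $\lambda$ of $pN$ and $\|H-p\mathbf 1_{N\times N}\|\le\lambda$.

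We claim that $\mathbf 1_X^\top H\mathbf 1_Y\ge ds$ for all $X,Y\subseteq V$, where $s=|X|+|Y|-N$. We may assume $s>0$. If $p|X|\le d$, then
$$\mathbf 1_X^\top H\mathbf 1_Y\ge(pN-\lambda)|X|-p|X|(N-|Y|)-\lambda|X|\ge ds.$$
The case $p|Y|\le d$ is symmetric. Otherwise $s\ge N/2$, and
$$\mathbf 1_X^\top H\mathbf 1_Y\ge p|X||Y|-\lambda N\ge pNs-2\lambda s\ge ds.$$

By the max-flow min-cut theorem, the claim yields a matrix $0\le W\le H$ whose row and column sums all equal $d$. Averaging with its transpose makes it symmetric. The nonnegative matrix $H-W$ has row sums at most $3\lambda+1$, so
$$\|W-(d/N)\mathbf 1_{N\times N}\|\le(3\lambda+1)+\lambda+(2\lambda+1)\le50\sqrt{d\log N}.\qquad\square$$

### A.3 Hosts containing an expander

In this section $p=d/N$ and $D=W-p\mathbf 1_{N\times N}$. Then $D\mathbf 1=0$, $\|D_u\|^2\le d$ and $\sum_w|D_{uw}|\le2d$. The hypothesis and $\Delta^2\le4k$ give $d\ge k\log N$.

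Let $Z$ be the $N\times k$ membership matrix and $M=ZSZ^\top$. Write $B=pM+\Xi$, where
$$\Xi=\Xi'+\Xi'',\qquad\Xi'=D\circ M,\qquad\Xi''=W\circ(K-M).$$
All three matrices are skew-symmetric.

**Lemma 7.** *There is $\beta=O(\sqrt{d\log N})$ such that, with probability at least $1-1/N$, for all $u$ and $b$,*
$$\|\Xi\|\le\beta,\qquad|(\Xi Z)_{ub}|\le\beta/\sqrt k,\qquad|(\Xi\Xi^\top Z)_{ub}|\le\beta^2.$$

*Proof.* We apply each concentration inequality with failure probability $N^{-20}$. This absorbs all the union bounds and transfer factors below.

*First bound.* Given $\sigma$, Theorem 5 with $R=2$ and $v=d$ shows that $\|\mathrm i\Xi''\|=O(\sqrt{d\log N})$.

For $\Xi'$, fix disjoint sets $I,I'$ of $\lfloor N/3\rfloor$ vertices. Expose the labels on $I'$, and then those on $I$ one at a time. Each label has conditional probability at most $3/k$. Let $x_u$ be row $u$ of the block $\Xi'_{I,I'}$, and let $\Theta_a=\mathrm{diag}(S_{a\sigma_w})_{w\in I'}$. Then $\|x_u\|^2\le d$ and
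$$\sum_{u\in I}\mathbb E[x_ux_u^\top\mid\text{past}]\preceq\frac3k\sum_a\Theta_aD_{I,I'}^\top D_{I,I'}\Theta_a.$$
The right side has norm at most $3\|D\|^2$. Theorem 5, with $R=d$ and $v=3d\|D\|^2$, gives $\|\Xi'_{I,I'}\|^2=O(d\log N)$.

By Markov's inequality, with probability $1-N^{-19}$ this bound holds for all but a fraction $1/N$ of the pairs $(I,I')$. Every block has norm at most $N$. As $\Xi'$ has zero diagonal, it equals the average of these blocks, padded with zeros, times a factor of at most 10. The first bound follows.

*Second bound.* Bernstein's inequality and the transfer principle give
$$\sum_{w\in C_b}W_{uw}=d/k+O\big(\sqrt{(d/k)\log N}\big).$$
This bounds $(\Xi'Z)_{ub}=S_{\sigma_ub}(DZ)_{ub}$. It also gives $\sum_{w\in C_b}W_{uw}^2=O(d/k)$, so Hoeffding's inequality, given $\sigma$, bounds $(\Xi''Z)_{ub}$.

*Third bound.* Put $g_w=\sum_{v\in C_b}\Xi_{vw}=-(\Xi Z)_{wb}$. Then
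$$(\Xi\Xi^\top Z)_{ub}=\sum_w\Xi''_{uw}g_w+\sum_w\sum_{v\in C_b}\Xi'_{uw}\Xi''_{vw}+\sum_w\sum_{v\in C_b}\Xi'_{uw}\Xi'_{vw}.$$

In the first sum, remove the term $\Xi''_{uw}$ from $g_w$ if $u\in C_b$. This changes the sum by at most $4d$. Given $\sigma$, the remaining coefficients with $w\ne u$ are independent of the edges at $u$. They are $O(\sqrt{d\log N})$ by the second bound. Hoeffding's inequality shows that the sum is $O(d\log N)$.

Given $\sigma$, the second sum has one independent centred term per edge $\{v,w\}$, bounded by $2W_{vw}(|D_{uv}|+|D_{uw}|)$. The squares of these bounds add up to $O(d^2)$, so the sum is $O(d\sqrt{\log N})$.

The third sum is $\sum_{w,v}\phi(\sigma_w)Q_{wv}z_v$, where $Q_{wv}=D_{uw}D_{wv}$, $z=\mathbf 1_{C_b}$, and $\phi(c)=S_{ac}S_{bc}$ with $a=\sigma_u$. We bound it for every fixed $a$. The function $\phi$ is a convex combination of at most $k+1$ functions $\psi$ with values $\pm1$. It therefore suffices to bound $y^\top Qz$ for $y=\psi\circ\sigma$. By the transfer principle with four groups, we may take the labels independent.

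Let $\bar y,\bar z$ be the centred vectors. Since $Q\mathbf 1=0$,
$$|y^\top Qz|\le|\bar y^\top Q\bar z|+|\mathbf 1^\top Q\bar z|.$$
The last term is $O(d\log N)$ by Hoeffding's inequality, because $\|Q^\top\mathbf 1\|\le\|D\|\sqrt d$. The diagonal of $Q$ contributes at most $4d$ to the other term. The off-diagonal part has $q$-norm $O(qd)$ by (3), because $\sum_{w,v}Q_{wv}^2\le d^2$. Markov's inequality with $q=20\log N$ completes the proof. $\square$

*Proof of Theorem 2(i).* Let $X$ be feasible, and put
$$Y=X-ZZ^\top,\qquad\Delta_{uv}=\|S_{\sigma_u}-S_{\sigma_v}\|,\qquad\mathrm{err}=\sum_{\sigma_u\ne\sigma_v}X_{uv}.$$
The symmetric matrix $Y$ has zero row sums. Since $0\le X_{uv}\le1$, we have $\sum_{u,v}|Y_{uv}|=2\,\mathrm{err}$. The zero row sums and Lemma 7 give
$$\langle MM^\top,Y\rangle=-\frac n2\sum_{u,v}X_{uv}\Delta_{uv}^2,$$
$$\langle\Xi M^\top,Y\rangle=\sum_{u,v}X_{uv}\big\langle(\Xi Z)_u,S_{\sigma_v}-S_{\sigma_u}\big\rangle\le\beta\sum_{u,v}X_{uv}\Delta_{uv}.$$

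With $P=ZZ^\top/n$, write $Y=(I-P)X(I-P)+PY+YP-PYP$. The first term is positive semidefinite with trace $\mathrm{err}/n$. The entries of $\Xi\Xi^\top P$ and $P\Xi\Xi^\top P$ are at most $\beta^2/n$ in absolute value. Hence $\langle\Xi\Xi^\top,Y\rangle\le7\beta^2\,\mathrm{err}/n$.

The hypothesis gives $pn\Delta=d\Delta/k\ge10\beta$, so
$$\langle BB^\top,Y\rangle\le\frac1n\sum_{\sigma_u\ne\sigma_v}X_{uv}\Big(-\tfrac12(pn\Delta_{uv})^2+2\beta\,pn\Delta_{uv}+7\beta^2\Big)\le-\frac{23\beta^2}{n}\,\mathrm{err}.$$
Thus $ZZ^\top$ is the unique optimum. Any feasible $X$ within $1/N$ of the optimal value has $\mathrm{err}<1/2$ and is rounded correctly. $\square$

### A.4 Arbitrary hosts

Put
$$L=k\lceil\log N\rceil,\qquad\varepsilon=L^{-99},\qquad\Lambda=L^{100}.$$
Note that $L\ge2k$, and that $L$ exceeds any required absolute constant. Until the last paragraph of this section, the labels are independent and uniform. An event holds *with overwhelming probability* if it fails with probability $O(e^{-L^2})$.

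#### Charts

A *chart* consists of disjoint vertex sets $U^0,U^1$, called its sides, a map $\widehat\sigma$ giving each of their vertices a name in $\{0,\dots,k-1\}$, and a $k\times k$ matrix $\widehat S$. It is *correct* if there are permutations $\pi_0,\pi_1$ such that $\widehat\sigma=\pi_s\circ\sigma$ on $U^s$ and
$$|\widehat S_{\pi_0(a)\pi_1(b)}-S_{ab}|\le\Delta/L^3\quad\text{for all }a,b.$$
Exchanging the sides and replacing $\widehat S$ by $-\widehat S^\top$ preserves correctness.

At this accuracy, two estimates of the same column of $S$ are less than $\Delta/2$ apart, and estimates of different columns are more than $\Delta/2$ apart. Hence, once the rows of two estimates are named in the same way, their columns can be matched by distance. The same holds with rows and columns exchanged.

**Lemma 8 (Gluing).** *Suppose we are given two correct charts and a set $X$ that lies in one side of each and contains every label. Then we can compute a correct chart on the union of their vertex sets. Its sides depend only on $X$ and on the given sides.*

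*Proof.* Exchange sides so that $X$ lies in side 0 of both charts. The names on $X$ determine the translation between the two namings of side 0. Matching columns then determines the translation for side 1. Add to the first chart every vertex of the second that it lacks, on the same side and with its translated name. $\square$

**Lemma 9 (Sampling).** *Fix disjoint sets $X,Y$ and at least $1/(\varepsilon\Delta^2)$ edges $xy$ of $H$ with $x\in X$ and $y\in Y$. Suppose no vertex of $Y$ lies on more than a fraction $\varepsilon$ of these edges. With overwhelming probability the following holds for all $a,b$.*

*(a) If the vertices of $X$ satisfy the same condition, then a fraction $(1\pm L^{-3})/k^2$ of the edges have $(\sigma_x,\sigma_y)=(a,b)$. The mean of $K_{xy}$ over them is $S_{ab}\pm\Delta/L^3$.*

*(b) If $X=\{v\}$, then the mean of $K_{vy}$ over the edges with $\sigma_y=b$ is $S_{\sigma_vb}\pm\Delta/L^3$.*

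*Proof.* In (a), the fraction has mean $1/k^2$. Changing the label of a vertex changes the fraction by at most that vertex's share of the edges. The squared shares add up to at most $2\varepsilon$. By McDiarmid's inequality, a deviation of $L^{-5}$ has probability at most $2\exp(-L^{-10}/\varepsilon)$.

Given labels with no such deviation, each mean involves at least $1/(2k^2\varepsilon\Delta^2)$ independent signs. By Hoeffding's inequality, it fails to have the stated accuracy with probability at most $2\exp(-L^{-6}/(4k^2\varepsilon))$. Part (b) follows in the same way after conditioning on $\sigma_v$. $\square$

#### Clustering one piece

A *piece* is a connected bipartite multigraph $\Gamma$ whose nodes are disjoint subsets of $V$. Its edges are distinct edges of $H$, each joining the two nodes that contain its endpoints. With $\delta$ the minimum degree of $\Gamma$, we require:

- **(P1)** $\delta\ge1/(\varepsilon\Delta^2)$, and the spectral gap is at least $L^{-3}$.
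- **(P2)** Any two nodes are joined by at most $\varepsilon\delta$ edges.
- **(P3)** Every node is a single vertex or is *spread*, meaning that none of its vertices lies on more than $\varepsilon\delta$ edges of $\Gamma$.

Fix a piece with $m$ edges and transition matrix $P$. Let $U^0,U^1\subseteq V$ be the unions of the nodes on its two sides. By (P2), $P(i,j)\le\varepsilon$. Summing over the nodes $i$ on the side opposite to $j$ gives $\deg j=\sum_i\deg(i)P(i,j)\le\varepsilon m$. Hence Lemma 9(a) applies to the edges of $\Gamma$.

By Hoeffding's inequality, with overwhelming probability every spread node $i$ and label $a$ satisfy
$$\#\{\text{edges of }\Gamma\text{ with an endpoint in }i\cap C_a\}\ \ge\ \deg(i)/(2k).\tag{5}$$
In particular, every spread node contains every label. For a vertex $v$ in a node $i$, let $E_v$ be the set of edges of $\Gamma$ with an endpoint in $i\cap C_{\sigma_v}$. Then $|E_v|\ge\delta/(2k)$.

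We now define the walk statistic. Put $\tau=L^5$ and $\ell=2L^7$. Give each node an independent uniform *layer* in $\{1,\dots,\ell-1\}$. For $v,w$ on the same side, consider the walks
$$\gamma=(i_0,e_1,i_1,\dots,e_\ell,i_\ell)\quad\text{with}\quad v\in i_0,\ \ w\in i_\ell,\ \ e_1\in E_v,\ \ e_\ell\in E_w.$$
Give such a walk the weight
$$\mu(\gamma)=\frac m{|E_v||E_w|}\prod_{t=1}^{\ell-1}\frac1{\deg i_t}.$$

For $0<t<\ell$, let $x_t$ and $x_t'$ be the endpoints of $e_t$ and $e_{t+1}$ in $i_t$. Set $\omega_t=0$ if $i_t\in\{i_0,i_\ell\}$ or if the layer of $i_t$ is not $t$. Otherwise set
$$\omega_t=\begin{cases}k(\ell-1)&\text{if }x_t=x'_t,\\ k^2(\ell-1)\,\mathbf 1[\sigma_{x_t}=\sigma_{x'_t}]&\text{if }x_t\ne x'_t.\end{cases}$$
For a $k\times k$ matrix $R$ and an edge $e=xy$ with $x\in U^0$, put $K^R_e=K_{xy}-R_{\sigma_x\sigma_y}$. Define
$$Y^R(v,w)=\sum_\gamma\mu(\gamma)\prod_{t=1}^{\ell}K^R_{e_t}\prod_{t=1}^{\ell-1}\omega_t .$$
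Each factor depends on at most two consecutive edges. Hence $Y^R(v,w)$ can be computed in polynomial time by dynamic programming, given the numbers $K^R_e$ and the partition of each node into clusters.

**Lemma 10.** *With overwhelming probability, the following holds simultaneously for every $R$ with entries in $[-1,1]\cap N^{-1}\mathbb Z$ such that $T=S-R$ has norm $\rho\ge\Delta/\sqrt2$. Put $\Phi^0=(TT^\top)^{\ell/2}$ and $\Phi^1=(T^\top T)^{\ell/2}$. Then, for $s\in\{0,1\}$ and all $v,w\in U^s$,*
$$|Y^R(v,w)-\Phi^s_{\sigma_v\sigma_w}|\le\rho^\ell/L^5.$$

*Proof.* Fix $R,v,w$ and write $Y=Y^R(v,w)$. Condition on labels in the end nodes $i_0,i_\ell$, assuming (5) for whichever of them are spread.

*Step 1: the weights are well spread.* For nodes $i,j$ on sides of the appropriate parity, (P1) gives
$$|mP^\tau(i,j)/\deg j-1|\le m(1-L^{-3})^\tau\le\varepsilon.$$
A *window* is a block of steps $t+1,\dots,t+\tau$ with $t\ge1$ and $t+\tau\le\ell-1$. Sum $\mu$ over the edges and the inner nodes of a window. The result is the factor $mP^\tau(i_t,i_{t+\tau})/\deg i_{t+\tau}=1\pm\varepsilon$ times the law of two independent random walks. One runs forwards from a uniform edge of $E_v$, and the other backwards from a uniform edge of $E_w$. In particular, $\mu$ has total mass $1\pm\varepsilon$.

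Given its past, a step of either walk reaches a specified node with probability at most $2k\varepsilon\le L^{-98}$. It uses a specified edge with probability at most $2k/\delta\le L^{-98}\Delta^2$.

Prescribe $r\ge1$ of the edges and interior nodes of $\gamma$, at specified positions, and let $r'$ of these items be edges. We claim that the walks obeying the prescription have mass at most
$$2^rL^{-49r}\Delta^{2r'}.\tag{6}$$
There are $L^2$ disjoint windows. If $r<L^2$, one of them has no prescribed edge or inner node. A step reveals at most two items, so at least $r/2$ steps of the two walks are constrained, and $r'$ of them have a prescribed edge. This gives (6). If $r\ge L^2$, use instead that $\mu$ is at most $m\le N^2\le2^r$ times the law of the forward walk run for all $\ell$ steps.

Call $\gamma$ *self-avoiding* if its interior nodes are distinct and differ from $i_0$ and $i_\ell$. Only these walks contribute to $Y$. For any two positions other than the pair $\{0,\ell\}$, choose a window with neither as an inner position. The two-walk description shows that the walks visiting the same node at both positions have mass at most $2L^{-98}$. So the self-avoiding walks have mass $1\pm L^{-80}$.

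*Step 2: the mean.* Attach to each edge a $k\times k$ table of independent signs with mean $S$, and let $K_{xy}$ be its $(\sigma_x,\sigma_y)$ entry. Then $Y$ is a function of independent variables. There is one table per edge, and one variable per non-end node, consisting of its labels and its layer.

Apart from $\mu(\gamma)$, the contribution of a self-avoiding walk is
$$\mathbf e_{\sigma_v}^\top T_1\Omega_1T_2\cdots\Omega_{\ell-1}T_\ell\,\mathbf e_{\sigma_w},\qquad\Omega_t=\omega_t\,\mathbf e_{\sigma_{x_t}}\mathbf e_{\sigma_{x'_t}}^\top .$$
Here $T_t$ is the table of $e_t$ minus $R$, transposed if the step goes from $U^1$ to $U^0$. These matrices are independent. The mean of $T_t$ is $T$ or $T^\top$, and $\mathbb E\Omega_t=I$ in both cases of the definition of $\omega_t$. Therefore
$$\mathbb EY=(1\pm L^{-80})\,\Phi^s_{\sigma_v\sigma_w}.$$

*Step 3: concentration.* Let $J$ consist of $r$ edges and non-end nodes, $r'$ of which are edges. Let $\mu(J)$ be the mass of the self-avoiding walks containing all of $J$. Only these walks contribute to $Y_J$. Each contributes the product above, with the factors in $J$ centred and the other factors replaced by their means.

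A centred $\Omega_t$ has norm at most $k^2\ell+1\le L^{10}$. A centred $T_t$ has norm at most $2k\le L^{10}\rho/\Delta$. Hence
$$\|Y_J\|_\infty\le\rho^\ell L^{10r}\Delta^{-r'}\mu(J).$$
Summing (6) over positions gives $\mu(J)\le(2\ell)^rL^{-49r}\Delta^{2r'}$. Also $\sum_{|J|=r}\mu(J)\le2(2\ell)^r$. With $q=L^3$, inequality (3) now yields
$$\|Y-\mathbb EY\|_q^2\le2\rho^{2\ell}\sum_{r\ge1}\big(4q\ell^2L^{-29}\big)^r=2\rho^{2\ell}\sum_{r\ge1}(16L^{-12})^r\le\rho^{2\ell}L^{-11}.$$
By Markov's inequality, $|Y-\mathbb EY|\le\rho^\ell/(2L^5)$ except with probability $e^{-L^3}$. There are at most $(2N+1)^{k^2}N^2\le e^{L^2}$ choices of $(R,v,w)$, and a union bound completes the proof. $\square$

**Lemma 11 (Splitting).** *Given a fixed piece and the partition of each of its nodes into clusters, a polynomial-time algorithm computes, with overwhelming probability, a correct chart with sides $U^0,U^1$.*

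*Proof.* The algorithm maintains a partition of each side into *classes*, initially one per side. It repeats the following step $2k-2$ times.

> For each pair of classes on opposite sides, compute the mean of $K_{xy}$, $x\in U^0$, over the edges of $\Gamma$ between them. Round it to a multiple of $1/N$ and subtract it from these $K_{xy}$. Compute the walk statistic $Y$ from the resulting numbers. For every class $Q$ and every $w$ on the same side, sort the values $Y(v,w)$, $v\in Q$. Find the largest gap between consecutive values in all these lists, and split the corresponding class at that gap.

Assume the conclusions of Lemmas 9(a) and 10. In particular, every label occurs on both sides. We show by induction that no step separates two vertices that have the same side and the same label.

By the inductive hypothesis, the classes define two partitions of the label set. Let $\Pi_0,\Pi_1$ be the projections of $\mathbb R^k$ that average over their blocks. The subtracted numbers form a block-constant matrix $R$, and $Y=Y^R$. Put $T=S-R$ and $\rho=\|T\|$.

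Before each step, some class contains two labels $a\ne b$. Then either $(\mathbf e_a-\mathbf e_b)^\top T=(\mathbf e_a-\mathbf e_b)^\top S$ or $T(\mathbf e_a-\mathbf e_b)=S(\mathbf e_a-\mathbf e_b)$. Thus $\rho\ge\Delta/\sqrt2$. Lemma 10 applies although $R$ depends on the data, since it holds for all $R$ at once.

Consider one block of $T$. Its average, weighted by the numbers of edges, has absolute value at most $\Delta/L^3+1/N\le3\rho/L^3$. Here we used $N^2\ge\delta\ge1/(\varepsilon\Delta^2)$. The weights are within a factor $1\pm3L^{-3}$ of uniform, and the entries of $T$ are at most $\rho$ in absolute value. So the entries of $\Pi_0T\Pi_1$ are at most $6\rho/L^3$ in absolute value, and $\|\Pi_0T\Pi_1\|\le\rho/2$.

Let $f,g$ be unit vectors with $Tg=\rho f$ and $T^\top f=\rho g$. Then
$$\rho=f^\top Tg\le\rho/2+\rho\|(I-\Pi_0)f\|+\rho\|(I-\Pi_1)g\|.$$
One of the two norms is at least $1/4$. Suppose it is the first, the other case being symmetric. Then some class in $U^0$ contains labels $a,b$ with $|f_a-f_b|\ge1/(4\sqrt k)$. Since $\Phi^0f=\rho^\ell f$ and $\sum_c|f_c|\le\sqrt k$, there is a label $c$ with
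$$|\Phi^0_{ac}-\Phi^0_{bc}|\ge\rho^\ell/(4k).$$

As $a'$ ranges over the labels of this class, the at most $k$ values $\Phi^0_{a'c}$ therefore have a gap of at least $\rho^\ell/(4k^2)$. Take $w\in U^0$ with label $c$. By Lemma 10, its list has a gap larger than $2\rho^\ell/L^5$. In any list, vertices with equal labels have values at most $2\rho^\ell/L^5$ apart. So the largest gap does not separate them, which completes the induction.

After $2k-2$ steps there are $2k$ classes, so each consists of a single label. The means in Lemma 9(a) provide $\widehat S$. $\square$

#### Finding pieces and merging parts

**Lemma 12.** *Given a bipartite multigraph with $\nu$ nodes and $1\le m\le N^2$ edges, one can find in deterministic polynomial time a connected subgraph with minimum degree at least $m/(4\nu)$ and spectral gap at least $L^{-3}$.*

*Proof.* Apply two operations for as long as possible. The first deletes a node of degree less than $m/(4\nu)$. The second takes a component with gap less than $L^{-3}$, and deletes the edges of a cut of conductance $O(L^{-3/2})$ given by Cheeger's inequality.

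The first operation removes at most $m/4$ edges in total. For the second, charge the deleted edges evenly to the edge endpoints on the side of smaller volume. The volume of an endpoint's component at least halves whenever it is charged. So the second operation removes $O(mL^{-3/2}\log N)\le m/4$ edges in total. Some edge survives, and its component has the required properties. $\square$

*Proof of Theorem 2(ii).* Let $h$ be half the vertex connectivity of $H$, rounded down. The vertex connectivity is at least $\kappa(H)$, and $\Delta^2\le4k$. For large $C$, both $h$ and $\kappa(H)/4$ are therefore at least $\Lambda^5\max\{1,\Delta^{-2}\}$.

We maintain a partition of $V$ in which each part is a single vertex, or has at least $\Lambda^3$ vertices and carries a correct chart. A single vertex counts as one side. *The parts, their sides and all edge sets chosen below depend only on $H$.* This allows us to apply Lemmas 9 and 11 at every stage.

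Suppose there are $r\ge2$ parts. Each part $B$ with $|B|\le N/2$ selects $h$ edges leaving it. We require that their outer ends are distinct, and that each vertex of $B$ is the inner end of at most $\lceil h/|B|\rceil$ of them. Such edges exist for the following reasons.

- If $|B|\ge h$, König's theorem gives a matching of size $h$ across the cut. Indeed, deleting a vertex cover of size less than $h$ would disconnect $H$.
- If $|B|<h$, each vertex of $B$ has more than $h$ neighbours outside $B$. The vertices of $B$ take turns choosing an unused one.

At least $hr/2$ edges are selected, counted once for each part that selects them. A vertex in a non-singleton part is the inner end of at most $2h/\Lambda^3$ of them.

*Case 1: some part $B$ selects more than $h/\Lambda^2$ edges into a single part $B'$.* The outer ends are distinct, so $B'$ is not a singleton. At least $h/(4\Lambda^2)$ of these edges join one side $X$ of $B$ to one side $Y$ of $B'$.

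If $B$ is not a singleton, no vertex lies on more than a fraction $8/\Lambda\le\varepsilon$ of them. Lemma 9(a) and the known names give a correct chart with sides $X,Y$. We glue it to the charts of $B$ and $B'$ by Lemma 8.

If $B=\{v\}$, exchange the sides of $B'$ if necessary so that $Y$ is side 1. Lemma 9(b) estimates the row $S_{\sigma_v}$. We add $v$ to side 0 of $B'$, with the name of the nearest row of $\widehat S$.

*Case 2: there is no such pair of parts.* Divide the parts into an inner and an outer group. Keep the selected edges that have their inner end in the inner group and their outer end in the outer group. A random division keeps a quarter of them on average, so the method of conditional expectations finds one that keeps at least $hr/8$. These are distinct edges of $H$.

Call a vertex *heavy* if it is the outer end of more than $h/\Lambda$ kept edges. We form a bipartite multigraph with $m\ge hr/16$ edges and $\nu$ nodes in one of two ways.

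- If at least half of the kept edges have an outer end that is not heavy, use these edges. The nodes are the sides of the parts, so $\nu\le2r$. Lemma 12 gives a subgraph $\Gamma$ with $\delta\ge h/128$. Its outer nodes are spread, because $h/\Lambda\le\varepsilon\delta$.
- Otherwise use the edges with a heavy outer end. The nodes are the sides of the inner parts and the individual heavy vertices. Then $\nu\le2r+m\Lambda/h\le2m\Lambda/h$, and Lemma 12 gives a subgraph $\Gamma$ with $\delta\ge h/(8\Lambda)$.

In both situations $\delta\ge h/(8\Lambda)$, which gives (P1) and $\varepsilon\delta\ge h/\Lambda^2$. The latter gives (P2), since Case 1 does not apply. It also shows that the inner nodes coming from non-singleton parts are spread, so (P3) holds.

Thus $\Gamma$ is a piece. The partition of each node into clusters is known, and Lemma 11 gives a correct chart. Glue to it the chart of every part that contains a spread node of $\Gamma$. This is possible because such a node is a side of that part and contains every label by (5). Merge all parts that contain an inner node or a spread node of $\Gamma$, and restrict the glued chart to their union.

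By (P2) there are at least $1/\varepsilon>2$ inner nodes, so at least two parts are merged. If one of them is not a singleton, the new part has at least $\Lambda^3$ vertices. Otherwise no node is spread, so $\Gamma$ is a simple graph with at least $\delta\ge\Lambda^3$ inner nodes. The invariant is preserved in both cases.

*The last step.* After fewer than $N$ merges, we have a correct chart on $V$ with sides $V^0,V^1$. Take a maximal matching among the edges lying within a side. Deleting its endpoints leaves a bipartite graph, so it has at least $\kappa(H)/2$ edges. After exchanging the sides if necessary, at least $\kappa(H)/4$ of them lie in $V^0$.

Apply Lemma 9(a) to these edges, placing one endpoint of each in $X$ and the other in $Y$. This estimates $S$ with both rows and columns named as on $V^0$. Matching its columns with those of $\widehat S$ translates the names on $V^1$ into those on $V^0$. All clusters are now determined.

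Every step takes polynomial time. The total failure probability under independent labels is $O(Ne^{-L^2})$. By the transfer principle, under balanced labels it is $O\big((N+1)^{k+1}e^{-L^2}\big)\le1/N$. $\square$

### A.5 Proofs of Corollary 3 and Proposition 4

*Proof of Corollary 3.* List the vertices in random order. Since $\Delta^2\le4k$, the hypothesis gives $pN\ge(C/4)\log N$. By Proposition 1, with probability at least $1-1/N$,
$$d(H)\ge pN/2\ge(C/2)k^2\log N/\Delta^2,$$
and Theorem 2(i) applies.

If (1) holds, then $pn\Delta^2\ge C^2k^2\log n\ge C^2k\log N$, because $\Delta\ge\widetilde\rho\,\theta$ and $kn\le n^k$.

In the cyclic model, $S_a=(1-2\eta)(\mathbf e_{a+1}-\mathbf e_{a-1})$ with indices modulo $k$. Distinct rows have nonpositive inner product, so $\Delta\ge2(1-2\eta)$. $\square$

*Proof of Proposition 4.* Let $S$ be block diagonal with $k/3$ blocks
$$\alpha\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.$$
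Then $2\alpha\le\Delta\le\sqrt6\,\alpha$. Put $t=\lfloor\log N/(32\alpha^2)\rfloor$ and $s=2k^2t$, so that $k^2\log N/(8\Delta^2)\le s\le N^{1/100}-1$.

The host has $\lfloor N/(4s)\rfloor$ small cliques of size $s$, and a central clique on the remaining vertices. Each vertex $v$ of a small clique is joined to its own partner $v'$ in the central clique. Deleting fewer than $s$ vertices leaves every small clique attached to the centre, which still contains a triangle. Hence $\kappa(H)\ge s$.

Give $v$ the type $(\sigma_v,\sigma_{v'},K_{vv'})$ if both labels lie in $\{0,1,2\}$. Give it the type $\sigma_v$ if only $\sigma_v$ does, and one further type in all other cases. There are $18+3+1$ types. Call a small clique *ambiguous* if each of the first 18 types occurs in it exactly $t$ times, and each of the next three occurs exactly $2(k-3)t$ times.

Under independent labels, the first 18 types have probabilities $(1\pm S_{ab})/(2k^2)$. The prescribed counts of the other types equal their expectations. By (4), the cliques are independently ambiguous with probability at least
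$$(s+1)^{-22}(1-\alpha^2)^{6t}\ge(s+1)^{-22}e^{-8t\alpha^2}\ge N^{-1/2}.$$
There are at least $N^{0.98}$ small cliques. By the Chernoff bound, at least $N^{0.4}$ are ambiguous, except with probability $e^{-N^{0.4}}$. By the transfer principle, this holds with probability $1-o(1)$ under balanced labels too.

Now fix $G$, and rotate the labels $0\to1\to2\to0$ inside an ambiguous clique. This preserves the cluster sizes and the count of every type. It also preserves the likelihood of the edges inside the clique, since the rotation is an automorphism of $S$. So the posterior probability and the set of ambiguous cliques are unchanged. The partition does change, because the partners keep their labels and include all of $0,1,2$.

Labellings with $j$ ambiguous cliques therefore fall into orbits of $3^j$ equally likely labellings with distinct partitions. Every algorithm succeeds with probability at most $3^{-N^{0.4}}+o(1)=o(1)$. $\square$
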